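# Consistency of least squares in nonparametric regression without a finite variance

Claude

*Autonomous unpublished manuscript*

We study the least squares estimator over an arbitrary class $\mathscr G$ in the model $Y=g_0(X)+\sigma\varepsilon$, where $\varepsilon$ is merely integrable and centered. For atomless errors with finite variance, van de Geer and Wegkamp (1996) characterized strong consistency by a local entropy condition. We determine what takes the place of the finite variance. For a random design it is a moment condition $\mathbb ED(\sigma\varepsilon)<\infty$, where $D(h)\le h^2/4$ is the expected number of observations needed to neutralize one outlier of size $h$. The two conditions together are necessary and sufficient for consistency without overfitting, and for consistency itself if the error has regular tails or $\mathscr G$ is a cone. For a fixed design, a covering condition replaces the moment condition.

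*AMS subject classifications.* Primary 62G08; secondary 60F15, 62G20.

*Key words and phrases.* Consistency, entropy, infinite variance, least squares estimation, leverage, selector process.

## 1. Introduction

We observe
$$Y_i=g_0(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$
where $\sigma>0$ and the $\varepsilon_i$ are independent copies of a variable $\varepsilon$. Our only standing assumptions on the error are
$$\mathbb E|\varepsilon|<\infty,\qquad \mathbb E\varepsilon=0,\qquad \mathbb P\{\varepsilon=0\}<1 .$$
The design points lie in a measurable space. They are either fixed, or i.i.d. with law $P$ and independent of the errors.

The function $g_0$ belongs to a given class $\mathscr G$. The least squares estimator $\hat g$ is any measurable minimizer over $\mathscr G$ of
$$S_n(g)=\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2 .$$
We suppose that it exists, and that $\mathscr G$ is permissible [Pollard (1984)], so that the suprema below are measurable. Let $P_n$ be the empirical measure of the design and $d_n$ the $L^2(P_n)$ distance.

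DEFINITION 1.1. The estimator is *consistent* if
$$d_n(\hat g,g_0)\to0\quad\text{a.s. for all }\sigma>0. \tag{C}$$
It is *consistent without overfitting* if
$$S_n(g_0)-S_n(\hat g)\to0\quad\text{a.s. for all }\sigma>0. \tag{C*}$$

We shall see that (C\*) implies (C), and that they coincide when the variance is finite. Convergence of the minimal empirical risk is also part of the notion of consistency in Vapnik (1998).

DEFINITION 1.2. Let $\mathscr G_n(R)=\{g\in\mathscr G:d_n(g,g_0)\le R\}$. Let $H_1(\delta,P_n,\mathscr G_n(R))$ be the logarithm of the least cardinality of a $\delta$-net of this set in $L^1(P_n)$, with centers in the set. The *entropy condition* is
$$n^{-1}H_1(\delta,P_n,\mathscr G_n(R))\to0\quad\text{for all }\delta,R>0. \tag{E}$$

DEFINITION 1.3. For a random design and $h\in\mathbb R$, put
$$D(h)=\sum_{n=1}^\infty\mathbb P\bigl\{h\,(g-g_0)(X_1)>n\bigl(1+d_n^2(g,g_0)\bigr)\text{ for some }g\in\mathscr G\bigr\}.$$
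The *moment condition* is
$$\mathbb ED(\sigma\varepsilon)<\infty\quad\text{for all }\sigma>0. \tag{D}$$

Thus $D(h)$ counts the sample sizes at which the class can still profit substantially from fitting a single outlier of size $h$. It does not involve the error law. Since $D(h)\le h^2/4$, a finite variance implies (D).

Van de Geer and Wegkamp [(1996), Theorem 3.1] proved that (E) is equivalent to consistency for all real $\sigma$, provided that $\varepsilon$ has a finite variance and no atoms. Later work on heavy tails has mostly concerned rates; see Han and Wellner (2019), Kuchibhotla and Patra (2022) and Ding, Li and Xue (2025). The first and third of these papers allow an infinite variance. They give upper bounds under quantitative entropy and boundedness or envelope assumptions, and Han and Wellner give lower bounds for specially constructed classes. Han and Wellner (2018) and Baraud (2026) show that the sensitivity of least squares to the errors depends on the shape of the class. For linear regression, Jin and Chen (1999) give a condition that is sharp over moment classes of order below two. We know of no earlier necessary and sufficient condition for an arbitrary class when the variance is infinite.

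Section 2 treats fixed designs and characterizes (C\*) for every error law. This result contains the theorem of van de Geer and Wegkamp. Section 3 gives our main result: for a random design the exact conditions are (E) and (D). As applications, we characterize the classes for which $p$ moments suffice, $1<p\le2$, and find the exact moment condition for multivariate isotonic regression.

## 2. The case of a fixed design

Let $x_1,x_2,\dots$ be arbitrary design points. The condition that accompanies (E) is a union bound over dangerous configurations of large errors.

DEFINITION 2.1. A *pattern* is a finite set $w$ of pairs $(i,a)$, with distinct $i\in\mathbb N$ and $a\in\{\pm1,\pm2,\pm4,\dots\}$. It *occurs* if $1\le\varepsilon_i/a<2$ for all $(i,a)\in w$. This has probability
$$\rho(w)=\prod_{(i,a)\in w}\rho(a),\qquad \rho(a)=\mathbb P\{1\le\varepsilon/a<2\}.$$
The pattern is *$(\delta,M)$-harmful* if, for some $n\ge M$ and $g\in\mathscr G$, all its pairs satisfy $i\le n$ and $|a|\ge M$, and
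$$\sum_{(i,a)\in w}a\,(g-g_0)(x_i)>\delta n\bigl(1+d_n^2(g,g_0)\bigr).$$
*Condition* (S) holds if for every $\delta>0$ there are $M$ and a family $\mathscr V$ of patterns such that $\sum_{v\in\mathscr V}\rho(v)\le1/2$ and every $(\delta,M)$-harmful pattern contains a member of $\mathscr V$.

THEOREM 2.1. *For a fixed design,* (C\*) *holds if and only if* (E) *and* (S) *hold. Under* (S), *the statements* (C), (C\*) *and* (E) *are equivalent. Condition* (S) *holds whenever $\mathbb E\varepsilon^2<\infty$.*

The following notation is used throughout the paper. For $f\in\mathscr F=\mathscr G-g_0$, write
$$m_n(f)=\sum_{i\le n}\varepsilon_if(x_i),\qquad Q_n(f)=\sum_{i\le n}f(x_i)^2,\qquad V_n(f)=n+Q_n(f).$$
Then
$$\sum_{i\le n}|f(x_i)|\le\sqrt{nQ_n(f)}\le V_n(f)/2. \tag{2.1}$$
The function $\hat f=\hat g-g_0$ attains the supremum in
$$\Delta_n(\sigma)=\sup_{f\in\mathscr F}\{2\sigma m_n(f)-Q_n(f)\}=n\{S_n(g_0)-S_n(\hat g)\}\ge0 .$$
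Inserting $\hat f$ in $\Delta_n(a\sigma)$ gives
$$\Delta_n(a\sigma)\ge a\Delta_n(\sigma)+(a-1)Q_n(\hat f),\qquad a>0. \tag{2.2}$$
With $a=2$, this shows that (C\*) implies (C).

Let $W_n=\sup_fm_n(f)/V_n(f)\ge0$. If $\Delta_n(\sigma)\le n$, then $2\sigma W_n\le1$. If $2\sigma W_n\le1$, then $\Delta_n(\sigma)\le2\sigma nW_n$. Hence (C\*) is equivalent to
$$W_n\to0\quad\text{a.s.} \tag{2.3}$$

Finally, let $M$ range over the powers of two. Put $y_i=\varepsilon_i\mathbf 1\{|\varepsilon_i|\ge M\}$ and $\mu_M=\mathbb E|y_1|$, so that $\mu_M\to0$. The contribution of the outliers is measured by
$$O_n^M=\sup_{f\in\mathscr F}\frac{\sum_{i\le n}(y_if(x_i))_+}{V_n(f)},$$
which is nonincreasing in $M$. Both of our theorems are proved through the condition
$$\lim_{M\to\infty}\limsup_{n\to\infty}O_n^M=0\quad\text{a.s.} \tag{O}$$

The first lemma, a one-sided relative of the contraction principle, shows that cancellation among rare errors is of little help.

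LEMMA 2.1. *Let $y_1,\dots,y_n$ be independent, with $\mathbb P\{y_i=0\}\ge1/2$ and $\mathbb E|y_i|\le\mu$. For every finite nonempty $\mathscr T\subset\mathbb R^n$,*
$$\mathbb E\max_{t\in\mathscr T}\sum_i(y_it_i)_+\le\mathbb E\max_{t\in\mathscr T}\sum_i(y_it_i+2\mu|t_i|).$$

PROOF. We replace one summand at a time, conditionally on the other variables. It suffices to show, for any $a:\mathscr T\to\mathbb R$, that $\mathbb E\phi(y_i)\le\mathbb E\psi(y_i)$, where
$$\phi(y)=\max_t\{a(t)+(yt_i)_+\},\qquad \psi(y)=\max_t\{a(t)+yt_i+2\mu|t_i|\}.$$
Let $t^*$ maximize $a$. Then $\phi(y)$ is the larger of $a(t^*)$ and $\max_t\{a(t)+yt_i\}$. Thus $\psi(y)-\phi(y)\ge-|y||t_i^*|$ for all $y$, while $\psi(0)-\phi(0)\ge2\mu|t^*_i|$. Take expectations. □

LEMMA 2.2. *For a fixed design,* (C\*) *is equivalent to* (E) *and* (O) *together. Moreover,* (C) *and* (O) *imply* (C\*), *and* (O) *holds if $\mathbb E\varepsilon^2<\infty$.*

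PROOF. The use of the inequalities of Hoeffding and Sudakov below follows van de Geer and Wegkamp (1996).

*First part (sufficiency).* Assume (E). The variables $\xi_i=\varepsilon_i-y_i+\mathbb Ey_i$ are centered and bounded by $2M$. We claim that
$$\sup_f\Bigl|\sum_{i\le n}\xi_if(x_i)\Bigr|\Big/V_n(f)\to0\quad\text{a.s.}$$
If $Q_n(f)>R^2n$, the ratio is at most $2M/R$ by (2.1). The remaining $f$ have a $\delta$-net in $L^1(P_n)$ with $e^{o(n)}$ elements. For each element, Hoeffding's inequality gives
$$\mathbb P\Bigl\{\Bigl|\sum_{i\le n}\xi_if(x_i)\Bigr|>\delta n\Bigr\}\le2\exp\Bigl(-\frac{n\delta^2}{8M^2R^2}\Bigr).$$
By the Borel–Cantelli lemma, the supremum over the remaining $f$ is eventually at most $(1+2M)\delta$. This proves the claim.

Put $Z_n^M=\sup_f\sum_{i\le n}y_if(x_i)/V_n(f)$. The claim and (2.1) show that (E) implies
$$\limsup_n|W_n-Z_n^M|\le\mu_M/2\quad\text{a.s.} \tag{2.4}$$
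Since $Z_n^M\le O_n^M$, conditions (E) and (O) give (2.3).

*Second part (necessity of* (E)*).* Assume (2.3). Enlarge the probability space to carry signs $\tau_i$ such that the pairs $(\varepsilon_i,\tau_i)$ are i.i.d. and
$$\mathbb E(\tau_i\mid\varepsilon_i)=\mathbf 1\{\varepsilon_i>0\}-\mathbb P\{\varepsilon>0\}.$$
The $\tau_i$ are Rademacher variables, and $\mathbb E(\varepsilon_i\mid\tau_i)=c\tau_i$ with $c=\mathbb E\varepsilon_+>0$.

Fix $R$ and let $\Gamma_n\in[0,R]$ be the supremum of $n^{-1}\sum_{i\le n}\tau_if(x_i)$ over $Q_n(f)\le R^2n$. Choose $f_\tau$, depending only on the signs, that attains it within $1/n$. Condition on the signs and split $\varepsilon_i$ into $\varepsilon_i-y_i$ and $y_i$. Since $\mathbb E(|y_i|\mid\tau_i)\le2\mu_M$, we obtain
$$\mathbb E\Bigl|\sum_{i\le n}(\varepsilon_i-c\tau_i)f_\tau(x_i)\Bigr|\le MR\sqrt n+4\mu_MRn .$$
As $M$ is arbitrary, the left side is $o(n)$. Hence $c\Gamma_n\le(1+R^2)W_n+o_P(1)$, and so $\mathbb E\Gamma_n\to0$.

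Let $\gamma_i$ be i.i.d. standard normal. Truncation at a level $K$, the contraction principle and the Cauchy–Schwarz inequality give
$$\mathbb E\sup_{Q_n(f)\le R^2n}\frac1n\sum_{i\le n}\gamma_if(x_i)\le K\,\mathbb E\Gamma_n+R\bigl(\mathbb E\gamma_1^2\mathbf 1\{|\gamma_1|>K\}\bigr)^{1/2}.$$
The left side therefore tends to zero. By Sudakov's inequality [Ledoux and Talagrand (1991), Theorem 3.18], it is at least a universal positive constant times $\delta(H_2/n)^{1/2}$, where $H_2$ is the $\delta$-entropy of $\mathscr G_n(R)$ in $L^2(P_n)$. Since $H_1\le H_2$, (E) follows.

*Third part (necessity of* (O)*).* We now have both (2.3) and (2.4), so $\limsup_nZ_n^M\le\mu_M/2$ a.s. Take $M$ so large that $\mathbb P\{y_1=0\}\ge1/2$, and put
$$\mathscr T_r=\bigl\{(f(x_1),\dots,f(x_n),0,0,\dots)/V_n(f):\ n\ge r,\ f\in\mathscr F\bigr\}. \tag{2.5}$$
Every $t\in\mathscr T_r$ has $\sum_i|t_i|\le1/2$. For finite $\mathscr T\subset\mathscr T_r$, Lemma 2.1 shows that the nonnegative variable
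$$\max_{t\in\mathscr T}\sum_i(y_it_i)_+-\max_{t\in\mathscr T}\sum_iy_it_i$$
has expectation at most $\mu_M$. Let $\mathscr T$ increase to a countable set that is dense in the part of $\mathscr T_r$ belonging to each $n$. By Fatou's lemma,
$$\mathbb E\Bigl(\sup_{n\ge r}O_n^M-\sup_{n\ge r}Z_n^M\Bigr)\le\mu_M,$$
the second supremum being a.s. finite. Letting $r\to\infty$ and using Fatou's lemma again gives $\mathbb E\limsup_nO_n^M\le3\mu_M/2$. This proves (O).

*The remaining assertions.* The bound
$$\Delta_n(\sigma)\le2\sigma m_n(\hat f)\le2\sigma\Bigl\{M\sqrt{nQ_n(\hat f)}+O_n^MV_n(\hat f)\Bigr\} \tag{2.6}$$
shows that (C) and (O) imply (C\*). Also $O_n^M\le\frac12(n^{-1}\sum_{i\le n}y_i^2)^{1/2}$, so a finite variance gives (O) by the strong law. □

PROOF OF THEOREM 2.1. By Lemma 2.2, it remains to show that (S) and (O) are equivalent.

Assume (S). We may enlarge $M$ to a power of two. If $O_n^M>2\delta$ for some $n\ge M$, take an $f$ witnessing this, and round the errors with $y_if(x_i)>0$ toward zero to signed powers of two. This produces a harmful pattern that occurs. Hence $\mathbb P\{\limsup_nO_n^M>2\delta\}\le1/2$. Since $|f(x_i)|/V_n(f)\le1/(2\sqrt n)$ for $i\le n$, this is a tail event. Its probability is therefore zero, and (O) follows.

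*Selector processes.* For the converse we use Theorem 1.4 of Park and Pham (2024). It provides a universal $\kappa>0$ with the following property. Let $\Omega$ be finite and $0<q<1$, and let $\Omega_q$ contain each element of $\Omega$ independently with probability $q$. Let $\mathscr L$ be a family of subsets of $\Omega$, each $S\in\mathscr L$ carrying nonnegative weights $u^S$ of total mass one. If
$$\mathbb E\max_{S\in\mathscr L}u^S(S\cap\Omega_q)<\kappa, \tag{2.7}$$
then there is a family $\mathscr U$ with $\sum_{U\in\mathscr U}q^{|U|}\le1/2$ such that each $S\in\mathscr L$ contains a member of $\mathscr U$.

Bednorz, Martynek and Meller (2024) give related extensions to positive canonical processes. We pass to unequal probabilities by making copies, as in Przybyłowski and Riordan (2023).

Assume (O) and fix $\delta$. By monotonicity in $M$, $\sup_{n\ge M}O_n^M\to0$ a.s. Choose $M$ with
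$$\mathbb E\Bigl(1\wedge\delta^{-1}\sup_{n\ge M}O_n^M\Bigr)<\kappa/2. \tag{2.8}$$
Consider first a finite family $\mathscr H$ of $(\delta,M)$-harmful patterns of positive probability. Let $\Omega$ consist of $k_a=\lceil\rho(a)/q\rceil$ copies of each pair $(i,a)$ appearing in $\mathscr H$. As $q\to0$, the probability that $\Omega_q$ contains a copy of $(i,a)$ tends to $1-e^{-\rho(a)}<\rho(a)$. Fix $q$ so small that it is at most $\rho(a)$ for all these pairs.

A *lift* of $w\in\mathscr H$ consists of one copy of each pair in $w$. Let $\mathscr L$ be the family of all lifts. For each $w$, choose $t\in\mathscr T_M$ [see (2.5)] with $\sum_{(i,a)\in w}at_i>\delta$. In every lift of $w$, give the copy of $(i,a)$ a weight proportional to $(at_i)_+$. After normalization this weight is at most $(at_i)_+/\delta$.

Let $J_i$ be the largest positive $a$ such that $\Omega_q$ contains a copy of $(i,a)$, or zero if there is none. The $J_i$ are independent, and by the union bound $J_i$ is stochastically smaller than $(y_i)_+$. The pairs with $a>0$ contribute at most
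$$1\wedge\delta^{-1}\sup_{t\in\mathscr T_M}\sum_iJ_i(t_i)_+$$
to the maximum in (2.7). By (2.8), this has expectation below $\kappa/2$. The same argument applies to $a<0$. Thus (2.7) holds and we obtain $\mathscr U$. Discard its members that lie in no lift.

Now choose one copy of each pair, uniformly and independently. Let $\mathscr V$ consist of the patterns underlying those $U\in\mathscr U$ that contain only chosen copies. The chosen copies of any $w\in\mathscr H$ form a lift, so $w$ contains a member of $\mathscr V$. Since $\rho(a)/k_a\le q$,
$$\mathbb E\sum_{v\in\mathscr V}\rho(v)\le\sum_{U\in\mathscr U}q^{|U|}\le1/2 .$$
Some choice therefore gives the required cover of $\mathscr H$.

Finally, enumerate all harmful patterns of positive probability. For each initial segment, take such a cover and assign to each pattern a member of the cover contained in it. A pattern has finitely many subsets, so along a diagonal subsequence every assignment stabilizes. Each finite subfamily of the limiting family lies in one of the covers, so the total probability of the limiting family is at most $1/2$. Adding the patterns of probability zero proves (S). □

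REMARK 2.1. Applied to $\varepsilon$ and $-\varepsilon$, Theorem 2.1 contains Theorem 3.1 of van de Geer and Wegkamp (1996). Even for a finite variance it says more: atoms are allowed, and positive values of $\sigma$ suffice for necessity without any symmetry assumption.

EXAMPLE 2.1. For a fixed design it is not enough to control outliers one at a time. Let $x_i=i$ and $g_0=0$. Let $\mathscr G$ consist of $0$ and the functions $m^{1/4}\mathbf 1_A$, where $m=4,16,64,\dots$ and $A$ is a set of $\sqrt m$ integers in $(m/2,m]$. The entropy is $O(\sqrt n\log n)$, so (E) holds. Let $\varepsilon$ be symmetric, with $\mathbb P\{|\varepsilon|>z\}=z^{-3/2}$ for $z\ge1$. Then $\varepsilon_i=o(i^{3/4})$ a.s., whence $\max_{i\le n}\sup_f|\varepsilon_if(x_i)|=o(n)$.

However, the number of $i\in(m/2,m]$ with $\varepsilon_i>m^{1/4}$ is binomial with mean $m^{5/8}/4$. With probability tending to one it exceeds $\sqrt m$, and then $\Delta_m(1)\ge m$. So (C\*) fails.

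## 3. Main result

From now on the design is i.i.d. We show that the phenomenon of Example 2.1 then disappears, so that the response of the class to one outlier decides the matter.

We say that $\varepsilon$ has *regular tails* if each of $\zeta=\varepsilon$ and $\zeta=-\varepsilon$ satisfies either $\mathbb E\zeta_+^2<\infty$ or
$$\limsup_{z\to\infty}\frac{\mathbb P\{\zeta>Lz\}}{\mathbb P\{\zeta>z\}}<\frac1L\quad\text{for some }L>1. \tag{3.1}$$
This covers all laws with finite variance and all regularly varying tails of exponent greater than one, in particular the integrable stable and Student laws. We call $\mathscr G$ a *cone* if it is closed under multiplication by positive constants. Convexity is not required.

THEOREM 3.1. *For a random design and any error law as in Section 1, the following are equivalent:*

(i) *the estimator is consistent without overfitting;*

(ii) *the entropy condition* (E) *holds for almost every design sequence, and $\mathbb ED(\sigma\varepsilon)<\infty$ for all $\sigma>0$.*

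*If $\varepsilon$ has regular tails, or if $\mathscr G$ is a cone and $g_0\in L^2(P)$, they are also equivalent to*

(iii) *$d_n(\hat g,g_0)\to0$ a.s. for all $\sigma>0$.*

The proof rests on a pair of maximal inequalities. For $\lambda>0$, define
$$N_\lambda(h)=\#\{n\ge1:\ hf(X_1)>\lambda n+Q_n(f)\text{ for some }f\in\mathscr F\},$$
so that $D(h)=\mathbb EN_1(h)$. The integers counted form an initial segment, and $N_\lambda(h)$ is nondecreasing in $|h|$ on each half-line. Moreover,
$$N_\lambda(h)\le\frac{h^2}{4\lambda},\qquad N_{\lambda/k}(h)\le k\{N_\lambda(h)+1\}\quad(k\ge1). \tag{3.2}$$
The first bound follows from $hu-u^2\le h^2/4$. For the second, if $n\ge k$ is counted by $N_{\lambda/k}$, then $\lfloor n/k\rfloor$ is counted by $N_\lambda$.

LEMMA 3.1. *Let $\eta_1,\eta_2,\dots$ be i.i.d. real variables, independent of the design. Let $T\in\mathbb N\cup\{\infty\}$ and $\beta=\mathbb E\{N_\lambda(\eta_1)\wedge T\}$. With probability at least $1-2\beta$,*
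$$\sum_{i\le n}(\eta_if(X_i))_+\le2\{\lambda n+Q_n(f)\}\quad\text{for all }f\in\mathscr F\text{ and all finite }n\le T. \tag{3.3}$$
*Conversely, let $A_n$ be the event that $\eta_nf(X_n)>\lambda n+Q_n(f)$ for some $f\in\mathscr F$. If $T<\infty$, then*
$$\mathbb P\Bigl(\bigcup_{n\le T}A_n\Bigr)\ge\frac{\beta}{1+4\beta}. \tag{3.4}$$

PROOF. *Allocation device.* Grouping observations to make a supremum manageable goes back to Kiefer and Wolfowitz (1956) and Perlman (1972). Here the size of each group is a stopping time.

Say that a set $B$ of indices, with $i\notin B$, *absorbs* $i$ if
$$\eta_if(X_i)\le\sum_{j\in B\cup\{i\}}\{\lambda+f(X_j)^2\}\quad\text{for all }f\in\mathscr F.$$
Treat the odd indices in increasing order. Give each of them the smallest unused even indices, one at a time, until it is absorbed or has received $T$ indices. Let $\nu_k\ge0$ be the number given to $2k-1$; it is finite by (3.2).

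The event $\{\nu_1=n_1,\dots,\nu_k=n_k\}$ is an intersection of $k$ events involving disjoint sets of observations. Hence the $\nu_k$ are i.i.d., with the law of $N_\lambda(\eta_1)\wedge T$. Doob's inequality for the reversed martingale of averages gives
$$\mathbb P\{\nu_1+\dots+\nu_k\ge k\text{ for some }k\}\le\beta .$$
Outside this event, $2k-1$ receives only indices not exceeding $2k-2$. If $2k-1\le T$, it is absorbed, because $\nu_k<k\le T$. The groups are disjoint, so the odd terms in (3.3) sum to at most $\lambda n+Q_n(f)$. Interchanging odd and even indices completes the proof of (3.3).

*Second moment bound.* By exchangeability, $a_n=\mathbb P(A_n)=\mathbb P\{N_\lambda(\eta_1)\ge n\}$, so $\sum_{n\le T}a_n=\beta$. For $m<n$, choose disjoint sets $I\subset\{1,\dots,m\}$ and $J\subset\{1,\dots,n\}$ with
$$m\in I,\quad n\in J,\quad |I|=\lceil m/2\rceil,\quad |J|=\lceil n/2\rceil .$$
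The event $A_m$ implies that $\eta_mf(X_m)>\sum_{j\in I}\{\lambda+f(X_j)^2\}$ for some $f$. Likewise, $A_n$ implies the corresponding event for $J$. These two events are independent, so
$$\mathbb P(A_m\cap A_n)\le a_{\lceil m/2\rceil}a_{\lceil n/2\rceil}.$$
Thus $\sum_{n\le T}\mathbf 1_{A_n}$ has mean $\beta$ and second moment at most $\beta+4\beta^2$. The Cauchy–Schwarz inequality gives (3.4). □

PROOF OF THEOREM 3.1. By (2.3), Lemma 2.2 and Fubini's theorem, (i) is equivalent to (O) together with (E) for almost every design. The first two parts below show that (O) is equivalent to (D). We already know that (i) implies (iii), and the last two parts prove the converse.

*First part (sufficiency):* (D) *implies* (O). Apply (3.3) with $\eta_i=\sigma y_i$, $\lambda=1$ and $T=\infty$. As $M\to\infty$,
$$\mathbb P\Bigl\{\sup_nO_n^M>2/\sigma\Bigr\}\le2\,\mathbb E\bigl[D(\sigma\varepsilon)\mathbf 1\{|\varepsilon|\ge M\}\bigr]\to0 .$$
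Since $\sigma$ is arbitrary and $O_n^M$ is monotone in $M$, (O) follows.

*Second part (necessity):* (O) *implies* (D). Suppose that $\mathbb ED(\sigma\varepsilon)=\infty$. By (3.2),
$$\mathbb EN_\lambda(\sigma\varepsilon)=\infty\quad\text{for all }\lambda\ge1. \tag{3.5}$$
Apply (3.4) with $\eta_i=\sigma\varepsilon_i$ and let $T\to\infty$. The events $\bigcup_nA_n$ have probability at least $1/4$ and decrease in $\lambda$. Their intersection thus has probability at least $1/4$.

On this intersection there are, for every $\lambda\ge1$, an $n$ and an $f$ with $\sigma\varepsilon_nf(X_n)>\lambda n+Q_n(f)$. This forces $\sigma^2\varepsilon_n^2>4\lambda n$, so both $n$ and $|\varepsilon_n|$ tend to infinity with $\lambda$. Hence $\limsup_nO_n^M\ge1/\sigma$ for every $M$, and (O) fails.

*Third part:* (iii) *implies* (i) *for cones.* The function $c\mapsto S_n(c\hat g)$, $c>0$, is minimal at $c=1$. Differentiating gives
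$$\sigma m_n(\hat f)=Q_n(\hat f)+\sum_{i\le n}\hat f(X_i)g_0(X_i)-\sigma\sum_{i\le n}\varepsilon_ig_0(X_i).$$
Under (iii), the right side is $o(n)$ a.s., by the Cauchy–Schwarz inequality and the strong law. So $\Delta_n(\sigma)=o(n)$.

*Fourth part:* (iii) *implies* (i) *for regular tails.* By the first part and (2.6), it suffices to derive (D). Suppose that $\mathbb ED(\sigma\varepsilon)=\infty$.

The difficulty is that a large $\Delta_n(\sigma)$ might be attained close to $g_0$. To exclude this, we find a sample size at which $\Delta_n$ is large at noise level $\sigma$ but disproportionately small at a lower level. Then (2.2) forces $\hat f$ to be large.

By iterating (3.1), we can fix $L>1$ and $z_0>0$ such that each tail with infinite second moment satisfies
$$\mathbb P\{\zeta>Lz\}\le\theta\,\mathbb P\{\zeta>z\}\quad(z\ge z_0),\qquad\theta=10^{-3}/L. \tag{3.6}$$
Let $\lambda\ge1\vee(2\sigma\mathbb E|\varepsilon|)^2$. By (3.5), there is a least integer $T=T(\lambda)$ for which $\beta=\mathbb E\{N_\lambda(\sigma\varepsilon)\wedge T\}\ge1$. Then $\beta\le2$.

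*Lower bound at level $\sigma$.* By (3.4) with $\eta_i=\sigma\varepsilon_i$, with probability at least $1/5$ some $A_n$, $n\le T$, occurs. The event that $n$ is the last such index is determined by the design and $\varepsilon_n,\dots,\varepsilon_T$. Condition on these variables and fix an $f$ witnessing $A_n$. The errors $\varepsilon_1,\dots,\varepsilon_{n-1}$ retain their law. By Markov's inequality and (2.1), with conditional probability at least $1/2$,
$$|m_{n-1}(f)|\le2\,\mathbb E|\varepsilon|\sqrt{nQ_n(f)} .$$
In that case
$$\Delta_n(\sigma)>2\lambda n+Q_n(f)-4\sigma\mathbb E|\varepsilon|\sqrt{nQ_n(f)}\ge2\lambda n-(2\sigma\mathbb E|\varepsilon|)^2n\ge\lambda n .$$
Therefore
$$\mathbb P\{\Delta_n(\sigma)>\lambda n\text{ for some }n\le T\}\ge1/10. \tag{3.7}$$

*Upper bound at level $\sigma/(4L)$.* Put $\psi(z)=\mathbb E\{N_\lambda(\sigma z)\wedge T\}$. Then $\mathbb E\psi(\varepsilon)=\beta$ and $\psi(z)\le\sigma^2z^2/(4\lambda)$. We claim that, as $\lambda\to\infty$,
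$$\mathbb E\psi(\varepsilon/L)\le\theta\beta+O(1/\lambda). \tag{3.8}$$
A tail with finite second moment contributes $O(1/\lambda)$. For a tail satisfying (3.6), say the positive one, the contribution is
$$\int_0^\infty\mathbb P\{\varepsilon>0,\ \psi(\varepsilon/L)>u\}\,du .$$
The range $u<\psi(z_0+1)$ gives $O(1/\lambda)$. For larger $u$, the set $\{z>0:\psi(z)>u\}$ is empty or a half-line with endpoint at least $z_0+1$. By (3.6), the integrand is then at most $\theta\,\mathbb P\{\varepsilon>0,\ \psi(\varepsilon)>u\}$. This proves (3.8).

Let $\lambda'=\lambda/(8L)$. By (3.2) and (3.8),
$$\begin{aligned}\mathbb E\{N_{\lambda'}(\sigma\varepsilon/L)\wedge T\}&\le8L\,\mathbb E\psi(\varepsilon/L)+8L\,\mathbb P\{N_{\lambda'}(\sigma\varepsilon/L)\ge1\}\\&\le16L\theta+o(1),\end{aligned}$$
which is below $1/40$ for large $\lambda$. Applying (3.3) with $\lambda'$ and $\eta_i=\sigma\varepsilon_i/L$, we get
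$$\mathbb P\{\Delta_n(\sigma/(4L))\le\lambda'n\text{ for all }n\le T\}\ge19/20. \tag{3.9}$$

*Comparison of the two levels.* By (2.2) with $a=1/(4L)$, the estimator at level $\sigma$ satisfies
$$d_n^2(\hat g,g_0)\ge\frac1n\Bigl\{\frac{\Delta_n(\sigma)}{4L}-\Delta_n\Bigl(\frac\sigma{4L}\Bigr)\Bigr\}. \tag{3.10}$$
By (3.7) and (3.9), with probability at least $1/20$ the right side exceeds $\lambda/(8L)$ for some $n$. Here $L$ is fixed and $\lambda$ is arbitrarily large. So the right side is unbounded with probability at least $1/20$, which contradicts (iii). □

REMARK 3.1. Unboundedness of the right side of (3.10) is invariant under finite permutations of the observations. By the Hewitt–Savage law, it therefore has probability one in the situation just considered. Thus, for regular tails, $\mathbb ED(\sigma\varepsilon)=\infty$ implies $\limsup_nd_n(\hat g,g_0)=\infty$ a.s., at that same $\sigma$.

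REMARK 3.2. Under (D), the first part and (2.6) show that (C) is equivalent to (E) a.s., whatever the tails. Clearly $D(h)\le|h|\,\mathbb E\sup_f|f(X_1)|$. Hence an integrable envelope and an integrable error suffice for this equivalence. Theorem 2.1 of van de Geer and Wegkamp (1996) assumes that both are square integrable.

The equivalence with (iii) does need some assumption on the tails or the class.

EXAMPLE 3.1. Let $P$ be uniform on $(0,1)$ and $g_0=0$. Let $\mathscr G$ consist of $0$ and the functions $u^{-1}\mathbf 1_{\{u\}}$, $0<u<1$. Since $S_n(\hat g)\le S_n(0)$,
$$Q_n(\hat f)\le\max_{i\le n}X_i^{-2}\mathbf 1\{2\sigma\varepsilon_iX_i\ge1\}\quad\text{a.s.}$$
The variables on the right are i.i.d. with mean at most $2\sigma\mathbb E\varepsilon_+$, so their maximum is $o(n)$. Thus (iii) holds for every error law. On the other hand, $N_1(h)\ge h/(2X_1)-1$ when $h\ge2$ and $X_1\ge2/h$. Hence $D(h)\ge(h/2)\log(h/2)-1$ for $h\ge2$, and (ii) fails if $\mathbb E\varepsilon_+\log(1+\varepsilon_+)=\infty$.

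For moment classes the regularity assumption disappears, and the criterion involves only $\mathscr G$, $g_0$ and $P$. Example 3.1 shows that the next result does not extend to $p=1$.

COROLLARY 3.1. *Let $1<p\le2$. Consistency* (C) *holds for every error law with $\mathbb E|\varepsilon|^p<\infty$ if and only if* (E) *holds a.s. and $D(h)=O(|h|^p)$ as $|h|\to\infty$.*

PROOF. Sufficiency is immediate from Theorem 3.1. Necessity of (E) follows by taking Rademacher errors.

Suppose that $D(h_j)\ge4^jh_j^p$ for a sequence $1<h_j\to\infty$; negative $h_j$ are treated symmetrically. Take $1<\alpha<p$ and prescribe
$$\mathbb P\{\varepsilon>z\}=z^{-\alpha}\sum_{j\ge1}2^{-j-1}h_j^{\alpha-p}\,\mathbf 1\{z<h_j\},\qquad z\ge1 .$$
Place the remaining mass at the negative point that makes $\mathbb E\varepsilon=0$. Integration gives $\mathbb E|\varepsilon|^p<\infty$. The tails are regular, because $z^\alpha\mathbb P\{\varepsilon>z\}$ is nonincreasing for $z\ge1$. However,
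$$\mathbb ED(\varepsilon)\ge D(h_j)\,\mathbb P\{\varepsilon\ge h_j\}\ge2^{j-1}\quad\text{for all }j .$$
By Theorem 3.1, (C) fails. □

We end by evaluating (D) for isotonic regression. Order $[0,1]^d$ coordinatewise, and put $\pi_+(x)=P\{u:u\ge x\}$ and $\pi_-(x)=P\{u:u\le x\}$.

COROLLARY 3.2. *Let $\mathscr G$ be the class of all nondecreasing Borel functions on $[0,1]^d$, and let $P$ have a bounded density. For any error law as in Section 1,* (C) *holds if and only if, for both choices of sign,*
$$\mathbb E\min\Bigl\{\varepsilon_\pm^2,\ \frac{\varepsilon_\pm}{\sqrt{\pi_\pm(X_1)}}\Bigr\}<\infty. \tag{3.11}$$
*If $P$ is uniform on the cube, this always holds. If $P$ is uniform on the simplex $\{x\ge0:\sum_jx_j\le1\}$, it holds if and only if*
$$\mathbb E\,\varepsilon_+\log(1+\varepsilon_+)<\infty\quad(d=2),\qquad\qquad\mathbb E\,\varepsilon_+^{2-2/d}<\infty\quad(d\ge3).$$

PROOF. The class is a cone and $g_0$ is bounded. Truncating $g\in\mathscr G_n(R)$ at $\pm K$ moves it by at most $(R+\sup|g_0|)^2/K$ in $L^1(P_n)$. The nondecreasing functions bounded by $K$ have finite bracketing numbers in $L^1(P)$ [Gao and Wellner (2007)]. By the strong law, (E) holds a.s. It remains to evaluate (D).

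We may do so with $\mathscr F=\mathscr G$. Indeed, (D) is equivalent to (O). The latter is unchanged when $\mathscr G-g_0$ is replaced by $\mathscr G$, because $V_n(g-g_0)/V_n(g)$ is bounded above and below and $n^{-1}\sum_{i\le n}|y_ig_0(X_i)|\to\mu_M\mathbb E|g_0(X_1)|$ a.s.

Let $h>0$; the case $h<0$ is symmetric. Optimizing over positive multiples of $g$ gives
$$N_1(h)=\#\{n:h^2\ell_n>4n\},\qquad\ell_n=\sup_{g(X_1)>0}\frac{g(X_1)^2}{Q_n(g)} .$$
Here $\ell_n$ is the leverage of $X_1$. By monotonicity it equals $1/C_n$, where $C_n=\#\{i\le n:X_i\ge X_1\}$.

Condition on $X_1$, and put $\pi=\pi_+(X_1)$ and $b=\min\{h^2,h/\sqrt\pi\}$. Then $C_n-1$ is binomial $(n-1,\pi)$, so $\mathbb EC_n\le1+n\pi$ and $\mathbb EC_n^{-1}\le1/(n\pi)$. Markov's inequality gives
$$\mathbb P\{4nC_n<h^2\}\ge\frac12\quad(n\le b/16),\qquad\mathbb P\{4nC_n<h^2\}\le1\wedge\frac{h^2}{4n^2\pi}\quad(n\ge1).$$
Summing over $n$ and using (3.2), we find
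$$b/32-1/2\le\mathbb E\{N_1(h)\mid X_1\}\le b .$$
Thus (D) is equivalent to (3.11).

On the cube, $\mathbb E\pi_\pm(X_1)^{-1/2}=2^d$, so a first moment suffices. On the simplex, $\pi_-(x)=d!\prod_jx_j$, so $\mathbb E\pi_-(X_1)^{-1/2}<\infty$ and the negative tail imposes no condition. Furthermore $\pi_+(x)=r^d$ with $r=1-\sum_jx_j$, and $r$ has density $d(1-r)^{d-1}$. As $h\to\infty$,
$$\int_0^1\min\{h^2,hr^{-d/2}\}(1-r)^{d-1}\,dr$$
is of exact order $h\log h$ for $d=2$, and of exact order $h^{2-2/d}$ for $d\ge3$. □
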